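\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Br}{\mathrm{Breg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$\alpha$-Fair Contextual Bandits without Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system can spread its rewards across items by maximizing
the $\alpha$-fair utility of their cumulative rewards. For adversarial
contexts and rewards, Chaudhary and Sinha (2023) proved sublinear
approximate regret bounds for this objective under full-information and
bandit feedback. Their proofs bootstrap: a regret bound and a gradient
bound are repeatedly substituted into each other. We prove both theorems,
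for the same policies and the same approximation factor, by one short
argument with no such iteration. The observation behind it is that
linearization overpays the benchmark in the early rounds, and that the
overpayment eventually exceeds the whole regret of the linearized problem.
The conclusions are also stronger. With $N$ arms and $M$ contexts, the
full-information approximate regret is at most $O(MN^2)$ for every fixed
$0<\alpha<1$, whatever the horizon.
\end{abstract}

\section{Introduction and related work}

A recommendation policy that only counts clicks may give nearly all of
its exposure to a few items. One remedy is to reserve a share of the pulls
for every arm \citep{chen,patil}. Another is to apply a concave function,
such as the $\alpha$-fair utility \citep{lan}, to the total reward of each
arm. Concave objectives admit sublinear regret in stochastic environments
\citep{agrawal}, but in general not against an adversary
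\citep{sisalem,sinha}. \citet{sinha} therefore allowed an approximation
factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}<1.445$ and reduced the problem
to online linear optimization with gradients that depend on the policy.

Our subject is the contextual extension by \citet{cs}. For fixed $\alpha$,
and rewards bounded below by a fixed $\delta>0$, their Theorems 2.3 and
3.5 state that the $\alpha$-\textsc{FairCB} policies satisfy
\begin{equation}\label{eq:known}
\frac{\Reg_T(c_\alpha)}{(1-\alpha)^{\alpha}}\le
\begin{cases}
O(N^3MT^{1/2-\alpha}) & \text{full information, } 0<\alpha<1/2,\\
O(N^3M\sqrt{\log T}) & \text{full information, } \alpha=1/2,\\
O(1) & \text{full information, } 1/2<\alpha<1,\\
\tilde O(MN^2T^{(1-\alpha)/2}) & \text{bandit feedback, } 0\le\alpha<1.
\end{cases}
\end{equation}
Here $O(1)$ may depend on $M$ and $N$, and $\tilde O$ hides powers of
$\log T$. The only proof of \eqref{eq:known} known to us is theirs, which
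uses the bootstrapping method of \citet{sinha}. A regret bound at every
intermediate horizon shows that the gradients decay, the decay improves
the regret bound, and the cycle is repeated. With bandit feedback this
becomes an induction on exponents whose length is unbounded as
$\alpha\to1$.

\paragraph{Our contributions:}
\begin{itemize}
\item We keep a nonnegative term that the earlier linearization discards,
and bound it from below in a few lines (Lemma~\ref{lem:lin}). After this,
a crude regret bound for the linearized problem, used at the final horizon
only, suffices for all four lines of \eqref{eq:known}.
\item The three full-information regimes are replaced by a single bound
that does not grow with $T$ (Theorem~\ref{thm:full}).
\item We obtain the bandit rate with a smaller dependence on $M$ and $N$
in the leading term, and without a positive lower bound on the rewards
(Theorem~\ref{thm:bandit}).
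\end{itemize}
The policies are those of \citet{cs}. The tangent and integral estimates
in Lemma~\ref{lem:lin}, and the use of a constant benchmark to bound
marginal utilities, come from \citet{sinha} and \citet{cs}. Solving an
inequality of the form $V\le B+\sqrt{KV}$ is the usual device behind
first-order regret bounds \citep{auer,orabona}. The Appendix contains all
proofs, including those for the two learning subroutines, so no earlier
regret bound is assumed.

\section{The Full-information setting}\label{sec:full}

There are $N$ arms, $M$ contexts and $T$ rounds. In round $t$ an adversary
selects a context $c_t\in[M]$ and rewards $r(t)\in[\delta,1]^N$, where
$0<\delta\le1$. The policy sees $c_t$, draws an arm $I_t$ from a
distribution $x^{c_t}(t)$ in the simplex $\Delta_N$, and then sees $r(t)$.
The distributions used in this section are deterministic functions of the
contexts and rewards. We may therefore treat the sequence $(c_t,r(t))$ as
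fixed, even when the adversary is adaptive.

\subsection{Utility function and the regret metric}

For $0\le\alpha<1$ let $\phi(u)=u^{1-\alpha}/(1-\alpha)$, so that
$\phi'(u)=u^{-\alpha}$. The cumulative rewards of the policy, and of a
benchmark $x_*=(x_*^1,\dots,x_*^M)\in\Delta_N^M$, are
\begin{equation}\label{eq:R}
R_i(t)=1+\sum_{s=1}^t z_i(s)r_i(s),\qquad
R_i^*=1+\sum_{t=1}^T x_{*,i}^{c_t}r_i(t),
\end{equation}
where $z(t)=x^{c_t}(t)$. The $c$-approximate regret is
\begin{equation}\label{eq:reg}
\Reg_T(c)=\max_{x_*}\sum_{i}\phi(R_i^*)-c\,\E\sum_i\phi(R_i(T)).
\end{equation}

\paragraph{Note:} The expectation is vacuous with full information. We
include it because Lemmas~\ref{lem:lin} and~\ref{lem:K} hold for
\emph{any} random vectors $z(t)\in\Delta_N$ in \eqref{eq:R}. This lets us
reuse them in Section~\ref{sec:bandit}.

\subsection{Analysis I: Linearization}

The surrogate reward vector $g_t\in[0,1]^N$ has coordinates
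$g_{t,i}=\phi'(R_i(t-1))\,r_i(t)$. The analysis involves three numbers:
\[
V=\max_{x\in\Delta_N^M}\E\sum_{t=1}^T\ip{g_t}{x^{c_t}},\qquad
W=\E\sum_{t=1}^T\ip{g_t}{z(t)},\qquad
B=N\phi(T/N)=\frac{N^\alpha T^{1-\alpha}}{1-\alpha}.
\]
Thus $V-W$ is the surrogate regret. Taking every $x^j$ uniform shows that
\begin{equation}\label{eq:unif}
\E\sum_{t=1}^T\|g_t\|_1\le NV.
\end{equation}

\begin{lemma}\label{lem:lin}
Every policy satisfies $W\le B$ and, for every integer $0\le n\le T$,
\begin{equation}\label{eq:lin}
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha
\Big[N+(V-W)-\Big(\delta n^{1-\alpha}-\frac{nV}{T}\Big)\Big].
\end{equation}
\end{lemma}

The proof is in Section~\ref{app:lin}. The case $n=0$ is essentially the
known reduction, and the subtracted term is what we add. It arises because
concavity charges the benchmark's rewards at the final weights
$\phi'(R_i(T))$, whereas the surrogate pays them at the larger current
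weights. When $n$ is a small fixed fraction of $T/N$, the overpayment has
order $T^{1-\alpha}$. A surrogate regret of order $T^{(1-\alpha)/2}$ is
then harmless, and there is no need to sharpen it. The next lemma makes
this precise.

\begin{lemma}\label{lem:K}
Suppose that $V-W\le\sqrt{KV}$ for some $K\ge4N$. Then
\begin{equation}\label{eq:a}
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha\big[N+K+\sqrt{2KB}\big].
\end{equation}
If moreover $\alpha>0$, then with $\theta=(\delta(1-\alpha)/4)^{1/\alpha}$,
\begin{equation}\label{eq:b}
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha
\Big[\frac{NK}{\theta}-\theta\,\phi(T/N)\Big].
\end{equation}
\end{lemma}

The proof is in Section~\ref{app:K}. It remains to find a valid $K$ for
each policy.

\subsection{Analysis II: The linearized problem with full information}

\paragraph{Algorithm 1 \citep{cs}.} For each context $j$, start with
$x^j$ uniform and $S_j=0$. In round $t$, with $j=c_t$, play $x^j$, observe
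$r(t)$, and set
\[
S_j\gets S_j+\|g_t\|_2^2,\qquad
x^j\gets\Pi_{\Delta_N}\big(x^j+g_t/\sqrt{S_j}\big),
\]
where $\Pi_{\Delta_N}$ is Euclidean projection.

\begin{lemma}\label{lem:oga}
Algorithm 1 satisfies $V-W\le\sqrt{KV}$ with $K=4MN$.
\end{lemma}

This is the textbook gradient ascent bound combined with \eqref{eq:unif};
see Section~\ref{app:oga}. Substituting $K=4MN$ in \eqref{eq:b} gives the
first main result.

\begin{theorem}\label{thm:full}
For every $0<\alpha<1$ and $T\ge1$, Algorithm 1 satisfies
\[
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha
\Big[\frac{4MN^2}{\theta}-\theta\,\phi(T/N)\Big],
\qquad \theta=\Big(\frac{\delta(1-\alpha)}{4}\Big)^{1/\alpha}.
\]
In particular $\Reg_T(c_\alpha)\le(1-\alpha)^\alpha O(MN^2)$ uniformly in
$T$, which implies the first three lines of \eqref{eq:known}.
\end{theorem}

\paragraph{Remarks:}
1. The constant $1/\theta$ is large for small $\alpha$, but the first line
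of \eqref{eq:known} also follows with a constant independent of $\alpha$.
For $0<\alpha\le1/2$, the bracket in \eqref{eq:a} is at most
$9MNT^{(1-\alpha)/2}$ and the bracket in \eqref{eq:b} is at most
$4MN^2/\theta$. The geometric mean of these two bounds, with weights
$\frac{1-2\alpha}{1-\alpha}$ and $\frac{\alpha}{1-\alpha}$, is at most
$576\,\delta^{-2}MN^2T^{1/2-\alpha}$.

2. The pseudocode of \citet{cs} postpones each update until the context
recurs, and writes $R_i$ there without a time index. We have used the
gradient $g_t$ from their analysis. Section~\ref{app:lazy} checks that
Theorem~\ref{thm:full} is unchanged if $R_i$ means the value at the time of
the postponed update.

\section{The Bandit feedback setting}\label{sec:bandit}

Now the adversary fixes all contexts and rewards in advance, and the policy
sees only $c_t$ and $r_{I_t}(t)$. Arms are credited with their realized
rewards, so $z(t)$ in \eqref{eq:R} is the unit vector $e_{I_t}$.

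\subsection{Analysis I: Linearization}

In this model \citet{cs} also let the benchmark draw its arms at random.
By Jensen's inequality its expected utility is at most
$\sum_i\phi(R_i^*)$, so their regret is at most \eqref{eq:reg}. Hence
Lemmas~\ref{lem:lin} and~\ref{lem:K} apply as they stand.

\subsection{Analysis II: The linearized problem with bandit feedback}

\paragraph{Algorithm 2 \citep{cs}.} Each context runs its own copy of
Algorithm 1 of \citet{putta}, with adaptive exploration, on the losses
$-g_t$. To describe one copy, number its rounds $s=1,2,\dots$, and write
$g_s$ and $I_s$ for the corresponding surrogate rewards and arms. For
strictly positive $p,q\in\Delta_N$, let
\[
F(q)=-\sum_i\ln(Nq_i)\ge0,\qquad
\Br(q,p)=F(q)-F(p)-\ip{\nabla F(p)}{q-p}.
\]
All maxima over $q$ range over these distributions. Start with $Y_0=0$,
$H_0=1$ and $D_0=2N$. The learning and exploration rates are
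$\eta_s=N/H_s$ and $\gamma_s=N/D_s$. Round $s$ is as follows.
\begin{enumerate}
\item Let $p_s$ maximize $\ip{Y_{s-1}}{q}-F(q)/\eta_{s-1}$. Draw $I_s$
from $p'_s=(1-\gamma_{s-1})p_s+\gamma_{s-1}\mathbf 1/N$.
\item Put $y_s=g_{s,I_s}/p'_{s,I_s}$, $\hat g_s=y_se_{I_s}$ and
$\mu_s=\max_q\{\ip{\hat g_s}{q-p_s}-\Br(q,p_s)/\eta_{s-1}\}$.
\item Set $Y_s=Y_{s-1}+\hat g_s$, $H_s=H_{s-1}+\mu_s$ and
$D_s=D_{s-1}+\gamma_{s-1}y_s$.
\end{enumerate}

\begin{lemma}\label{lem:mab}
Let $L=3+2\ln T$. Algorithm 2 satisfies $V-W\le\sqrt{KV}$ with
$K=7L^2MN^2$.
\end{lemma}

The proof is in Section~\ref{app:mab}. Substituting this $K$ in
\eqref{eq:a} and \eqref{eq:b} gives the second main result.

\begin{theorem}\label{thm:bandit}
For every $0\le\alpha<1$ and $T\ge1$, Algorithm 2 satisfies
\[
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha
\Big[8L^2MN^2+4L\sqrt{\tfrac{M}{1-\alpha}}\;
N^{1+\alpha/2}\,T^{(1-\alpha)/2}\Big],
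\]
which implies the last line of \eqref{eq:known}. For $\alpha>0$ it also
satisfies
\[
\Reg_T(c_\alpha)\le(1-\alpha)^\alpha
\Big[\frac{7L^2MN^3}{\theta}-\theta\,\phi(T/N)\Big].
\]
\end{theorem}

\paragraph{Remarks:}
1. The first bound uses Lemma~\ref{lem:lin} only with $n=0$, so it holds
for all rewards in $[0,1]$. It also gives the factor $N^2$ stated in
\eqref{eq:known}; the induction in the appendix of \citet{cs} ends with a
power of $N$ between $5/2$ and $4$.

2. \citet{putta} state their guarantee for rewards fixed in advance, while
$g_t$ depends on earlier draws. Conditioning on the sequence $(g_t)$ would
change the law of those draws. We therefore prove Lemma~\ref{lem:mab}
directly. Only deterministic benchmarks are needed, because the maximum in
$V$ lies outside the expectation.

\section{Conclusion and Future Work}

Both guarantees for $\alpha$-\textsc{FairCB} follow from
Lemma~\ref{lem:lin} and the condition $V-W\le\sqrt{KV}$. For fixed
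$\alpha,\delta>0$ and fixed $M,N$, the $c_\alpha$-regret of either policy
even tends to $-\infty$. We have bypassed the sharper full-information
bounds of \citet{cs} on the \emph{surrogate} regret and do not reprove
them. Two natural questions are how far the factor $c_\alpha$ can be
lowered, and whether a bound independent of $T$ survives when rewards may
vanish.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}

\textbf{Bounding $W$:} Since $R_i(t)-1\le R_i(t-1)$ and $\phi'$ is
nonincreasing,
\begin{equation}\label{eq:int}
g_{t,i}z_i(t)=\phi'(R_i(t-1))\,[R_i(t)-R_i(t-1)]
\le\int_{R_i(t-1)-1}^{R_i(t)-1}\phi'(u)\,du.
\end{equation}
Summing gives $W\le\E\sum_i\phi(R_i(T)-1)$. Hence
$W\le\E\sum_i\phi(R_i(T))$. Also $W\le B$, because $\phi$ is concave and
increasing and $\sum_i(R_i(T)-1)\le T$.

\medskip\noindent
\textbf{Linearizing:} For $a,b>0$, the tangent to $\phi$ at $b/(1-\alpha)$
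gives
\[
\phi(a)\le c_\alpha\phi(b)+(1-\alpha)^\alpha\,[a\phi'(b)-\phi(b)].
\]
Let $x_*$ attain the maximum in \eqref{eq:reg}. Put
$w_i(t)=\E\,\phi'(R_i(t))$, which is at most $1$ and nonincreasing in $t$.
Take $a=R_i^*$ and $b=R_i(T)$, sum over $i$, and take expectations:
\[
\frac{\Reg_T(c_\alpha)}{(1-\alpha)^\alpha}
\le\sum_iR_i^*\,w_i(T)-W
\le N+\sum_{t,i}x_{*,i}^{c_t}r_i(t)\,w_i(T)-W
\le N+V-\Lambda-W.
\]
The last step uses $\sum_{t,i}x_{*,i}^{c_t}r_i(t)\,w_i(t-1)\le V$, and
$\Lambda$ is the overpayment
\[
\Lambda=\sum_{t=1}^T\sum_i x_{*,i}^{c_t}\,r_i(t)\,[w_i(t-1)-w_i(T)].
\]

\noindent
\textbf{Bounding $\Lambda$:} Every summand is nonnegative, which settles
$n=0$. Let $n\ge1$. For $t\le n$ we have $R_i(t-1)\le n$, so
$w_i(t-1)\ge n^{-\alpha}$. The benchmark that always plays arm $i$ gives
$V\ge\sum_tr_i(t)w_i(t-1)\ge\delta T\,w_i(T)$. Keep only the first $n$
rounds of $\Lambda$, and use $r_i(t)\ge\delta$ and
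$\sum_ix_{*,i}^{c_t}=1$:
\[
\Lambda\ge\delta\sum_{t=1}^n\sum_ix_{*,i}^{c_t}\,[w_i(t-1)-w_i(T)]
\ge\delta n\Big(n^{-\alpha}-\frac{V}{\delta T}\Big)
=\delta n^{1-\alpha}-\frac{nV}{T}.
\]
This proves \eqref{eq:lin}. \qed

\subsection{Proof of Lemma \ref{lem:K}}\label{app:K}

From $V\le W+\sqrt{KV}\le B+(K+V)/2$ we get
\[
V\le2B+K,\qquad\text{and so}\qquad V-W\le K+\sqrt{2KB}.
\]
Now \eqref{eq:lin} with $n=0$ gives \eqref{eq:a}.

For \eqref{eq:b}, note that $\theta\le1/4$ and take
$n=\lfloor\theta T/N\rfloor$. Subadditivity of $u^{1-\alpha}$, the bound
on $V$, and the AM--GM inequality give, respectively,
\[
\delta n^{1-\alpha}\ge\delta\Big(\frac{\theta T}{N}\Big)^{1-\alpha}-1
=\frac{4\theta B}{N}-1,\qquad
\frac{nV}{T}\le\frac{2\theta B}{N}+\frac K4,\qquad
\sqrt{2KB}\le\frac{\theta B}{N}+\frac{NK}{2\theta}.
\]
The bracket in \eqref{eq:lin} is therefore at most
\[
N+1+\frac{5K}{4}+\frac{NK}{2\theta}-\frac{\theta B}{N}
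\le\frac{NK}{\theta}-\theta\,\phi(T/N),
\]
where we used $N+1\le3K/4$ and $2K\le NK/(2\theta)$. \qed

\subsection{Proof of Lemma \ref{lem:oga}}\label{app:oga}

We recall the standard calculation \citep[Chapter 4]{orabona}. Fix a
context and $u\in\Delta_N$. Number the rounds of this context
$s=1,\dots,m$, let $x_s$ be its iterates, and put
$\sigma_s=(\sum_{k\le s}\|g_k\|_2^2)^{1/2}$. Projection does not increase
the distance to $u$, so
\[
\ip{g_s}{u-x_s}\le\frac{\sigma_s}{2}
\big(\|x_s-u\|_2^2-\|x_{s+1}-u\|_2^2\big)+\frac{\|g_s\|_2^2}{2\sigma_s}.
\]
Squared distances in $\Delta_N$ are at most $2$ and $\sigma_s$ increases,
so summation by parts bounds the sum of the first terms by $\sigma_m$.
The second term is at most $\sigma_s-\sigma_{s-1}$. Thus the regret in this
context is at most $2\sigma_m$. Summing over contexts, and using
Cauchy--Schwarz, $\|g_t\|_2^2\le\|g_t\|_1$ and \eqref{eq:unif}, we obtain
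$V-W\le2(M\sum_t\|g_t\|_2^2)^{1/2}\le\sqrt{4MNV}$. \qed

\subsection{Proof of Lemma \ref{lem:mab}}\label{app:mab}

The decomposition and the divergence inequality below are those of
\citet{putta}, and the potential argument is standard \citep{op}. We
shorten their analysis, for rewards in $[0,1]$, by comparing $H_s$ directly
with $D_s$.

Fix a context and $u\in\Delta_N$. The number $m\le T$ of rounds with this
context is deterministic. Taking $q=p_s$ shows that $\mu_s\ge0$. Hence
$H_s$ and $D_s$ are nondecreasing and $\gamma_s\le1/2$. The definition of
$p'_s$ then gives $y_s\le D_{s-1}$ and $p_{s,I_s}y_s\le2$.

\medskip\noindent
\textbf{Proving $H_s\le2D_s$:} Since all coordinates lie in $(0,1]$,
\[
\Br(q,p)=\sum_i\int_{p_i}^{q_i}\frac{v-p_i}{p_i\,v}\,dv
\ge\sum_i\frac{(q_i-p_i)^2}{2p_i}.
\]
So $\mu_s\le y_s$, and maximizing a quadratic in $q_{I_s}$ gives
$\mu_s\le\eta_{s-1}p_{s,I_s}y_s^2/2\le\eta_{s-1}y_s$.
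The claim holds at $s=0$; assume it at $s-1$. If $H_{s-1}\le D_{s-1}$, then
$H_s\le D_{s-1}+y_s\le2D_s$. Otherwise $\eta_{s-1}<\gamma_{s-1}$, so
$H_s-H_{s-1}\le D_s-D_{s-1}$ and the claim is preserved.

\medskip\noindent
\textbf{Bounding the regret by $D_m$:} Let
$\Phi_s=\max_q\{\ip{Y_s}{q}-F(q)/\eta_s\}$, so that $\Phi_0=0$. First-order
optimality at the interior point $p_s$ gives
\[
\ip{Y_{s-1}}{q}-F(q)/\eta_{s-1}=\Phi_{s-1}-\Br(q,p_s)/\eta_{s-1}.
\]
Add $\ip{\hat g_s}{q}$ and maximize over $q$. As $F\ge0$ and
$\eta_s\le\eta_{s-1}$, we get
$\Phi_s\le\Phi_{s-1}+\ip{\hat g_s}{p_s}+\mu_s$. The distribution
$\bar u=(1-1/T)u+\mathbf 1/(NT)$ has $F(\bar u)\le N\ln T$, so summing
over $s$ yields
\[
\sum_s\ip{\hat g_s}{\bar u-p_s}\le\frac{F(\bar u)}{\eta_m}+H_m
\le(1+\ln T)H_m\le(2+2\ln T)D_m.
\]
Moreover $\ip{\hat g_s}{p_s-p'_s}\le\gamma_{s-1}y_s=D_s-D_{s-1}$. Thus, on
every sample path,
\[
\sum_s\ip{\hat g_s}{\bar u-p'_s}\le LD_m-2N.
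\]

\noindent
\textbf{Taking expectations:} Condition on the history of all contexts
before $I_s$ is drawn. This determines $g_s$ and $p'_s$, so $\hat g_s$ has
conditional mean $g_s$ and $y_s$ has conditional mean $\|g_s\|_1$. Also
$\ip{\hat g_s}{p'_s}=g_{s,I_s}$ and
$\sum_s\ip{g_s}{u-\bar u}\le m/T\le2N$. Finally,
$\gamma_{s-1}y_s\le N$ gives
$D_s^2-D_{s-1}^2=2Ny_s+(\gamma_{s-1}y_s)^2\le3Ny_s$. By these facts and
Jensen's inequality,
\[
\E\sum_s\ip{g_s}{u-e_{I_s}}\le L\,\E D_m
\le L\Big(4N^2+3N\,\E\sum_s\|g_s\|_1\Big)^{1/2}.
\]
Sum over contexts. Cauchy--Schwarz and \eqref{eq:unif} give
$V-W\le LN\sqrt{M(4M+3V)}$, which is at most $\sqrt{KV}$ if $V\ge M$.
If $V<M$, then $V\le K$ and $V-W\le V\le\sqrt{KV}$. \qed

\subsection{Postponed updates in Algorithm 1}\label{app:lazy}

Let $t^+$ be the next round with context $c_t$, or $T+1$ if there is none.
Under the alternative reading, Algorithm 1 uses
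$g_{t,i}=\phi'(R_i(t^+-1))\,r_i(t)$. Define $V$ and $W$ with these vectors.
Lemma~\ref{lem:oga} still holds, since its proof applies to any sequence in
$(0,1]^N$.

In Section~\ref{app:lin}, the equality in \eqref{eq:int} becomes ``$\le$'',
and $w_i(t-1)$ is replaced by $w_i(t^+-1)$. The latter is at least
$w_i(T)$, and it is at least $n^{-\alpha}$ whenever $t^+\le n$. At most $M$
rounds $t\le n$ have $t^+>n$, so the bracket in \eqref{eq:lin} grows by at
most $M$. Section~\ref{app:K} absorbs this because
$N+1+M\le3MN=3K/4$. Hence Theorem~\ref{thm:full} holds as stated.

\end{document}
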